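# Deep State-Space Gaussian Process Posteriors from Cascaded Kalman Smoothers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the true posterior of a state-space deep Gaussian process (DGP) can be computed at the cost of Kalman smoothing. The setting is regression from $N$ noisy measurements on a fixed interval, with data drawn from the model. We prove that marginalizing one layer leaves a linear Gaussian measurement model for the next layer, up to a likelihood ratio that is bounded in probability. One pass of a differentiated Kalman filter produces the new measurements. Repeating this step gives a cascade of Kalman smoothers whose importance weights do not degenerate as $N$ grows. For any fixed accuracy, $\mathcal O(N)$ operations therefore suffice to sample the joint posterior of all paths in total variation, and to compute the marginal likelihood in relative error. The result holds for Matérn chains of any depth and smoothness, for a class of trees of any depth, and for the two- and three-layer models of Zhao, Emzir and Särkkä. It requires no mixing, log-concavity or truncation of the prior.

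## 1 Introduction

A temporal Matérn Gaussian process (GP) solves a linear stochastic differential equation (SDE), so a Kalman smoother computes its posterior in linear time (Hartikainen and Särkkä, 2010). Non-stationary signals call for length scales and magnitudes that are themselves random processes, and iterating this idea gives a deep Gaussian process (Dunlop et al., 2018). The statistical accuracy of DGP posteriors has been studied by, for example, Finocchio and Schmidt-Hieber (2023) and Osborne and Teckentrup (2023). Our subject is the cost of computing them.

Zhao, Emzir and Särkkä (2021) wrote the DGP as a hierarchy of SDEs in order to retain linear complexity. They also found an obstacle. In a class of Gaussian filters, the estimated covariance between the signal and its magnitude vanishes, and the magnitude stops being updated. Particle smoothers avoid this defect, but their three-layer experiment with 100 measurements took 17 to 20 hours. This leaves open whether any linear-time method recovers the true posterior.

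General Monte Carlo theory does not answer the question. Under strong mixing, particle Gibbs costs $\mathcal O(N^2)$ (Andrieu et al., 2018), and its backward sampling version costs $\mathcal O(N\log N)$ (Karjalainen et al., 2023). These results concern a growing time horizon. They require uniform upper and lower bounds on the transition density, which fail when measurements fill a fixed interval. Importance sampling from a Kalman smoother is also classical (Durbin and Koopman, 1997; Shephard and Pitt, 1997), but weights on whole paths usually degenerate as $N$ grows.

The closest structural results come from volatility estimation. Gloter and Jacod (2001) showed that $N$ noisy measurements of a diffusion carry information of order $\sqrt N$ on its dispersion. Reiß (2011) proved that this experiment is asymptotically equivalent to observing a transform of the dispersion in white noise. His theorem treats one Brownian layer whose dispersion is Hölder continuous of order above $(1+\sqrt5)/4$, which excludes a Matérn-$1/2$ parent. We prove a weaker type of comparison that holds at this roughness, can be iterated, and can be computed in linear time. We are not aware of an earlier linear-time guarantee in this regime, even for two layers.

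The paper makes four contributions. 1) We give a recursion that turns measurements of one layer into pseudo-measurements of the next. 2) We prove that it reproduces the likelihood up to a factor bounded in probability (Theorem 1). 3) We deduce that posterior sampling and marginal likelihood evaluation take $\mathcal O(N)$ operations at any fixed depth and accuracy (Theorem 2). 4) We extend the sampling guarantee to the undiscretized SDEs (Corollary 1).

## 2 Deep Matérn Processes in State-space

### 2.1 Regression Model

We use the deep Matérn process of Zhao et al. (2021) on $[0,1]$. Its nodes form a finite tree with root $f$. A node $u$ has an integer *order* $r\ge1$ and smoothness $\nu=r-1/2$. Its length scale is $\ell=g(u_\ell)$ and its magnitude is $\sigma=g(u_\sigma)$, where $u_\ell,u_\sigma$ are its parents and $g>0$. An absent parent is replaced by a constant, and a node without parents is a *leaf*. With $\varkappa=\sqrt{2\nu}/\ell$ and a constant $a_r>0$,

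$$
\mathrm du^{(r-1)}=-\sum_{j<r}\binom rj\varkappa^{r-j}u^{(j)}\,\mathrm dt+a_r\,\sigma\ell^{-\nu}\,\mathrm dW_u. \tag{1}
$$

The Wiener processes and the initial states of the nodes are independent. Each initial state is non-degenerate Gaussian.

Let $t_k=k/N$ for $0\le k<N$. Write $(Su)_k=u_{k+1}$ and $D=N(S-1)$. The Euler–Maruyama scheme for (1) and the standardized measurements are

$$
(D^ru)_k=-\sum_{j<r}\binom rj\varkappa_k^{r-j}(D^ju)_k+\sqrt N\,a_r\sigma_k\ell_k^{-\nu}\xi_{u,k}, \tag{2}
$$

$$
y_k=h_kf_k+\varepsilon_k. \tag{3}
$$

All $\xi$ and $\varepsilon$ are independent standard normal variables. A measurement with noise variance $R_k$ has $h_k=R_k^{-1/2}$, and an unmeasured grid point has $h_k=0$.

Let $U$ collect the values of all nodes on the grid. We denote its prior by $\Pi$, its posterior by $\pi(\cdot\mid y)$, and the marginal likelihood by $p(y)$.

### 2.2 Spine of the Hierarchy

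We consider three architectures.

- **(a)** Every node has at most one parent, $g\in C^2$, and $g'$ has no zeros.
- **(b)** $g=\exp$, and two parents of the same node either have different orders or are both leaves.
- **(c)** $g=\exp$, the tree is the full binary tree with three layers, and all hidden nodes have order one.

The depth in (a) and (b) is arbitrary. In each case we extract a *spine* $x^1=f,x^2,\dots,x^L$, in which $x^{i+1}$ determines the dispersion of $x^i$. We also define a reference prior $\Pi^\circ$ under which, for $i<L$,

$$
(D^jx^i)_0\overset{\text{iid}}\sim\mathcal N(0,1)\quad(j<r_i),\qquad (D^{r_i}x^i)_k=\sqrt N\,\theta_i(x^{i+1}_k)\,\xi^i_k. \tag{4}
$$

Here $\theta_i$ is positive and $C^2$, and $\theta_i'$ has no zeros. In (a) and (b), the last layer also follows (4), with constant $\theta_L$.

In (a), the spine consists of the nodes, and (4) defines $\Pi^\circ$.

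In (b), start from $u^1=f$. Form $x^{i+1}=u_\sigma-\nu u_\ell$ from the parents and smoothness of $u^i$, omitting an absent parent. Let $u^{i+1}$ be a parent of lowest order, and stop at a leaf. A sibling of higher order contributes only a drift to $x^i$, because its $r_i$-th difference is part of its state. Thus $\theta_i$ is a constant multiple of $\exp$. Under $\Pi^\circ$, these siblings and their ancestors keep their original law and are independent of the spine. If the spine ends in two leaves of equal order, we make both driftless, with independent $\mathcal N(0,1/(1+\nu^2))$ initial values.

In (c), $\Pi^\circ$ makes all nodes driftless, with independent centered Gaussian initial values scaled to agree with (4). Put $x^2=u_\sigma-\nu u_\ell$, and let $w^1,w^2$ be the analogous combinations of the parents of $u_\sigma$ and $u_\ell$. These are independent Gaussian random walks. Then (4) holds with $L=3$ and

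$$
x^3=\Psi(w):=\tfrac12\log\big(e^{2w^1}+\nu^2e^{2w^2}\big).
$$

The function $\Psi$ is Lipschitz. In this case we regard $w$ as part of the last layer.

Given the spine, $U$ can be drawn from $\Pi^\circ$ in $\mathcal O(N)$ operations. One simulates the remaining subtrees and, for siblings of equal order, splits each initial value and innovation into two Gaussian summands. We call this step *completion*.

## 3 Cascaded Kalman Smoothing Solution

### 3.1 Eliminating One Layer

Consider a layer $x$ of (4), with order $r$, link $\theta$ and parent sequence $z$. Suppose that it is measured as $y_k=h_kx_k+\varepsilon_k$. We allow $h$ to be *predictable*, meaning that $h_k$ is a function of $y_0,\dots,y_{k-1}$.

For fixed $y$, the joint density is Gaussian in $x$. Hence the Kalman filter computes the mean $m_k(z)$ and variance $P_k(z)$ of $x_k$ given $y_0,\dots,y_{k-1}$. They depend on $z_l$ only for $l\le k-r$. Given $z$ and the past, $y_k$ has law $\mathcal N\big(h_km_k(z),\,1+h_k^2P_k(z)\big)$.

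The idea is to linearize $m_k(z)$ around a causal pilot estimate, treating $z$ as constant over the memory of the filter.

**Algorithm 1 (Layer elimination).** The inputs are $(y,h)$, a strength $n\le N$ and a tuning constant $K\ge1$. Set

$$
b=\lceil Nn^{-1/(2r)}\rceil,\qquad \lambda=N/b,\qquad B=(r+1)b,\qquad A=\frac1b\sum_{i=0}^{b-1}S^i,
$$

and write $A^{r+1}=\sum_lp_lS^l$.

1. *Thinning.* Starting from $\tau_0=Z_0=0$, put $\beta_k=\mathbf 1\{\tau_k<t_k\}$ and
$$
\tau_{k+1}=\tau_k+K\beta_kh_k^2/n,\qquad Z_{k+1}=Z_k+K\beta_kh_ky_k/n .
$$
2. *Pilot.* Define
$$
V_j=\lambda^{r+1/2}\big((S^b-1)^{r+1}Z\big)_{jB},\qquad v(s)=b\sum_lp_l^2\,\theta(s)^2+K\binom{2r}{r}\frac{\lambda^{2r}}n .
$$
At time $k$, average the latest $\lceil\sqrt\lambda\rceil$ values $V_j^2$ with $(j+1)B\le k$, or all of them if there are fewer. Let $\hat z_k\in[-K,K]$ make $v(\hat z_k)$ closest to this average. For $k<B$, put $\hat z_k=0$.
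3. *Sensitivities.* Differentiate the Kalman recursion to obtain
$$
s_k=\partial_\eta\, m_k(\hat z+\eta\mathbf 1)\big|_{\eta=0},\qquad \mu_k=m_k(\hat z)-\partial_\eta\, m_k(\hat z+\eta\hat z)\big|_{\eta=0}.
$$
4. *Output.* Return the strength $n'=\lambda$ and
$$
(y'_k,h'_k)=\begin{cases}\Big(\dfrac{y_k-h_km_k(0)}{\sqrt{1+h_k^2P_k(0)}},\ 0\Big),&k<b,\\[3mm] (y_k-h_k\mu_k,\ h_ks_k),&k\ge b.\end{cases} \tag{5}
$$

Given the past, $y'_k$ is an increasing affine function of $y_k$. Thus $y\mapsto y'$ is a bijection and $h'$ is predictable from $y'$, so the algorithm can be applied again.

**Remark 1.** Differentiating the Kalman predictor to learn noise variances is the recursive prediction error idea of Ljung (1979). The $V_j$ are pre-averaging statistics in the spirit of Jacod et al. (2009). The thinning adapts the fixed-information stopping of Borisov and Konev (1977).

### 3.2 Sampling the Hierarchy

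**Algorithm 2 (Cascade).** The inputs are $(y^1,h^1,n_1)=(y,h,N)$, constants $K_1,\dots,K_{L-1}$ and an integer $M$.

1. For $i<L$, apply Algorithm 1 to $(y^i,h^i,n_i)$ with $r_i,\theta_i,K_i$. Call the output $(y^{i+1},h^{i+1},n_{i+1})$.
2. For $i=L,\dots,1$, draw $x^i$ from the Gaussian smoothing distribution
$$
\pi_i(\mathrm dx^i\mid x^{i+1},y)\propto\Pi^\circ(\mathrm dx^i\mid x^{i+1})\prod_k\mathcal N(y^i_k\mid h^i_kx^i_k,1), \tag{6}
$$
with no parent when $i=L$. In case (c), draw the last layer as in Appendix B. Apply completion, and denote the law of the result by $q(\cdot\mid y)$.
3. Make $M$ independent draws from $q$ and give them the weights $\Pi(U)\,p(y\mid U)/q(U\mid y)$. Return one draw $\widehat U$, selected with probability proportional to its weight, and the average weight $\hat p$.

We count real arithmetic, uniform random draws, and evaluations of elementary functions, $g$, $g'$, $g^{-1}$, and the normal distribution and quantile functions as single operations. The $p_l$ are obtained by running sums, and the Gaussians (6) have banded precision matrices. Algorithm 2 therefore costs $\mathcal O(MN)$. It remains to show that $M$ need not grow with $N$.

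## 4 Analysis on the Cascaded DGP Posterior

The main result is Theorem 2. We first bound the error of the pilot (Lemma 2) and of the linearization (Lemma 3). We then show that the pseudo-measurements are informative on all but very short intervals (Lemma 4). These facts give Theorem 1 for one layer, which we iterate along the spine.

### 4.1 Preliminaries and Assumptions

**Assumption 1.** The model has architecture (a), (b) or (c). Its tree and constants do not depend on $N$.

**Assumption 2.** The coefficients in (3) are deterministic. For an integer $m_0$ independent of $N$, all satisfy $|h_k|\le m_0$, and any $m_0$ consecutive indices include one with $|h_k|\ge1/m_0$.

Assumption 2 allows heteroscedastic noise and a grid finer than the measurements. For the hidden layers we need a weaker property. Let $E(h;n,K)$ be the event that $\max_k|h_k|\le K$ and, for every interval $I$ of indices,

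$$
\frac{n|I|}{KN}-n^{1/10}\le\sum_{k\in I}h_k^2\le\frac{Kn|I|}{N}+n^{1/10}. \tag{7}
$$

This event increases with $K$. Assumption 2 implies $E(h;N,m_0^3)$.

We call a sequence $z$ *$K$-regular* if $\max_k|z_k|\le K$ and

$$
\sum_j\operatorname{osc}\big(z;[jm,(j+1)m]\big)^4\le Km/N\qquad\text{for } m=b \text{ and } m=b\lceil\sqrt\lambda\rceil . \tag{8}
$$

Here osc is the maximum minus the minimum over the given indices.

We write $\mathbb P\le T\mathbb Q+\delta$ if this inequality holds on every event. The relation is preserved by taking marginals and mixtures, and by attaching the same Markov kernel to both sides. It always holds with $\delta=\mathbb P(\mathrm d\mathbb P/\mathrm d\mathbb Q>T)$. Conversely, since $\mathbb Q(\mathrm d\mathbb P/\mathrm d\mathbb Q>s)\le1/s$,

$$
\mathbf 1_E\mathbb P\le T\mathbb Q+\delta\quad\Longrightarrow\quad\mathbb P\big(E\cap\{\mathrm d\mathbb P/\mathrm d\mathbb Q>T/\delta\}\big)\le2\delta. \tag{9}
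$$

The following is a standard likelihood ratio bound.

**Lemma 1.** *Suppose that, for $k\in I$, the $k$-th term of a sequence has conditional law $\mathcal N(a_k,v_k)$ given the past under $\mathbb P$, and $\mathcal N(a_k^*,v_k^*)$ under $\mathbb Q$. Let $\Lambda$ be the product over $I$ of the ratios of these densities. Put*

$$
\mathcal H=\sum_{k\in I}\big[(v_k-v_k^*)^2+2(a_k-a_k^*)^2\big]
$$

*if all the variances lie in $[1,3/2]$, and $\mathcal H=\infty$ otherwise. Then $\mathbb E_{\mathbb P}[\Lambda;\,\mathcal H\le s]\le e^s$.*

*Proof.* For variances in $[1,3/2]$, one factor of $\Lambda$ has conditional $\mathbb P$-expectation

$$
\Big(1-\frac{(v-v^*)^2}{v^{*2}}\Big)^{-1/2}\exp\frac{(a-a^*)^2}{2v^*-v}\le e^{(v-v^*)^2+2(a-a^*)^2}.
$$

Successive conditioning gives $\mathbb E_{\mathbb P}[\Lambda e^{-\mathcal H}]\le1$. ∎

### 4.2 Theoretical Results for One Layer

Fix $r,\theta,K$ and $\gamma_0>0$. Let $N^{\gamma_0}\le n\le N$, with $N$ large. The positive constants $c,C$ and all $o(1)$ bounds depend only on $r,\theta,K,\gamma_0$. Note that $\lambda^{2r}/n\to1$.

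The parent $z$ is deterministic, $h$ is any predictable sequence, and $\mathbb P_z$ is the resulting law. We continue $x$ for $(r+2)b$ further steps, with $z=0$ there. Write $E=E(h;n,K)$, and let $E_k$ impose the same conditions only on indices below $k$. *Block* $j$ is $[jb,(j+1)b)$. On $E$, the sum of $h_k^2$ over a block is at most $C_0\lambda^{2r-1}$ for a constant $C_0$.

**Lemma 2.** *Let $\max|z_k|\le K+1$. On an extended probability space there are independent centered Gaussians $V_j^\circ$ with variances*

$$
v_j(z)=b\sum_lp_l^2\,\theta(z_{jB+l})^2+K\binom{2r}{r}\frac{\lambda^{2r}}n,
$$

*and an event $F$ with $\mathbb P_z(F^c)\le e^{-c\lambda^{1/10}}$. On $F$ we have $\max_{i<r,\,k}|(D^ix)_k|\le\lambda^{1/20}$, and*

$$
|V_j-V_j^\circ|\le C\lambda^{-1/4}\quad\text{on }F\cap E_{(j+1)B}. \tag{10}
$$

*If $z$ is $K$-regular and $e_j$ is the maximum of $|\hat z_k-z_k|$ over block $j$, then*

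$$
\sum_j\mathbb E_z[e_j^8;E\cap F]^{1/2}\le C,\qquad \mathbb P_z\Big(E\cap\Big\{\max_{j\ge\lambda^{1/20}}e_j>\lambda^{-1/100}\Big\}\Big)=o(1). \tag{11}
$$

*Proof.* Put $\rho=n^{-9/10}$ and work first on $E_k$. The clock $\tau$ advances only when it is behind $t$, and then by at most $K^3/n$. Conversely, let $l<k$ be the last index with $\beta_l=0$, which exists because $\beta_0=0$. Then $\tau_l\ge t_l$, and (7) on the indices strictly between $l$ and $k$ gives $\tau_k\ge t_k-1/N-K\rho$. Hence $|\tau_k-t_k|\le C\rho$.

Represent the $\varepsilon_k$ as unit increments of a Wiener process independent of $x$. Since $\beta_kh_k$ is predictable, the Dambis–Dubins–Schwarz time change gives a Wiener process $W$, independent of $x$, with

$$
Z_k=\sum_{l<k}(\tau_{l+1}-\tau_l)x_l+\sqrt{K/n}\,W(\tau_k).
$$

Define $Z^\circ$ by replacing $\tau$ with $t$, and compute $V_j^\circ$ from $Z^\circ$. Because $S^b-1=\lambda^{-1}AD$, the contribution of $x$ to $V_j^\circ$ is $\sqrt b\sum_lp_l\theta(z_{jB+l})\xi_{jB+l}$. Different $j$ use disjoint innovations and disjoint increments of $W$. This gives independence and the stated variances.

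Let $F$ be the event that the bound on $D^ix$ holds, and that the increments of $x$ and of $W|_{[0,2]}$ over time lags up to $C\rho$ are at most $\lambda^{1/20}\rho^{1/2}$. Gaussian tail bounds and a union bound give its probability.

The sums in $Z$ and $Z^\circ$ are integrals of step functions whose time arguments differ by at most $C\rho$. On $F\cap E_{k+b}$ we therefore have

$$
\big|((S^b-1)(Z-Z^\circ))_k\big|\le C\rho\max|x|+\frac C\lambda\max_{|t_l-t_{l'}|\le C\rho}|x_l-x_{l'}|+C\lambda^{1/20}\sqrt{\rho/n}\le C\lambda^{1/20}\rho .
$$

For the middle term we used $\lambda^{-1}\le Cn^{-1/2}$ when $r=1$, and the bound on $Dx$ when $r\ge2$. Multiplication by $\lambda^{r+1/2}$ gives $C\lambda^{11/20-4r/5}\le C\lambda^{-1/4}$, which proves (10).

The $p_l$ sum to one, are at most $1/b$, and occupy at most $B$ indices. Thus $1/(r+1)\le b\sum p_l^2\le1$, and $c\le|v'|\le C$ on $[-K-1,K+1]$. For $j>r$, on $E\cap F$ it follows that

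$$
e_j\le C\big(\lambda^{-1/4}+|\Delta_j|+O_j\big).
$$

Here $\Delta_j$ is the average of $(V_i^\circ)^2-v_i(z)$ over the $d_j=\min(\lfloor j/(r+1)\rfloor,\lceil\sqrt\lambda\rceil)$ indices used by the pilot. The term $O_j$ is the oscillation of $z$ from the start of that window to the end of block $j$.

We have $\mathbb E\Delta_j^8\le Cd_j^{-4}$ and $\sum_{j>r}d_j^{-2}\le C$. Each window meets boundedly many of the longer intervals in (8), and each such interval meets at most $C\sqrt\lambda$ windows. Hence $\sum_jO_j^4\le C$ and $O_j\le C\lambda^{-1/8}$. Since also $e_j\le2K$ for $j\le r$, the first part of (11) follows. The second follows from Bernstein's inequality for $\Delta_j$ and a union bound. ∎

The next lemma shows that the predictor depends on its parent smoothly and almost locally in time.

**Lemma 3.** *Let $\max|z_k|\le K$. There are a constant $\gamma>0$ and random variables $\Gamma_j$ with $\mathbb E_z\Gamma_j^4\le C$ such that, with probability $1-o(1)$,*

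$$
\sum_{j\in J}\Gamma_j^2\le C(|J|+\log N)\quad\text{for all intervals }J. \tag{12}
$$

*On $E\cap F$, the following hold for every $k\ge b$ in block $j$ and every $z^*$ with $\max|z_l^*|\le K+1$, where $\omega_l=e^{-\gamma(k-l)/b}$:*

$$
P_k(z^*)\le C\lambda^{1-2r},\qquad |s_k|\le C\lambda^{1/2-r}\Gamma_j, \tag{13}
$$

$$
|m_k(z^*)-\mu_k-s_kz_k^*|\le C\lambda^{1/2-r}\Gamma_j\Big[\max_{l\le k}\omega_l^2|z_l^*-\hat z_l|^2+\max_{l\le k}\omega_l|z_l^*-z_k^*|\Big]. \tag{14}
$$

*Proof.* For vectors indexed by $0,\dots,k$, let $\langle\psi,\chi\rangle=N^{-1}\sum_l\psi_l\chi_l$, summing wherever both are defined. Let $|\cdot|_2$ be the associated norm. Put $\varphi=\theta^{-2}$ and $\kappa=\varphi(z^*)$, so that $c\le\kappa_l\le C$. Define

$$
\|\psi\|^2=\sum_{i=0}^r\lambda^{2(r-i)}|D^i\psi|_2^2,
$$

$$
a_\kappa(\psi,\chi)=\sum_{i<r}(D^i\psi)_0(D^i\chi)_0+\langle\kappa D^r\psi,D^r\chi\rangle+\sum_{l<k}h_l^2\psi_l\chi_l .
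$$

This is the precision form of $(x_0,\dots,x_k)$ given $y_0,\dots,y_{k-1}$ when the parent is $z^*$. Thus $m_k(z^*)=X_k$, where $a_\kappa(X,\psi)=\sum_{l<k}h_ly_l\psi_l$ for all $\psi$. Appendix A shows that, on $E$,

$$
c\|\psi\|^2\le a_\kappa(\psi,\psi)\le C\|\psi\|^2,\qquad \max_l|(D^i\psi)_l|\le C\lambda^{i+1/2-r}\|\psi\|\quad(i<r). \tag{15}
$$

Since $P_k(z^*)=\sup_\psi\psi_k^2/a_\kappa(\psi,\psi)$, the variance bound follows.

*Step 1: locality.* We use the exponential conjugation of Combes and Thomas (1973). We have

$$
D^i(\omega^{\pm1}\psi)=\omega^{\pm1}(D+\vartheta_\pm S)^i\psi,\qquad \vartheta_\pm=N(e^{\pm\gamma/b}-1),\qquad|\vartheta_\pm|\le2\gamma\lambda .
$$

The binomial expansion and (15) give

$$
a_\kappa(\omega^{-1}\psi,\omega\psi)\ge a_\kappa(\psi,\psi)-C(\gamma+\lambda^{-1})\|\psi\|^2 .
$$

Fix $\gamma$ so small that the right side is at least $c\|\psi\|^2$, even with $3\gamma$ in place of $\gamma$. For any vector $Y$ and $p\in\{1,2,3\}$, the choice $\psi=\omega^pY$ yields

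$$
\|\omega^pY\|\le C\sup_{\|\psi\|\le1}a_\kappa(Y,\omega^p\psi). \tag{16}
$$

In particular, if $a_\kappa(Y,\psi)=\langle\chi,D^r\psi\rangle$ for all $\psi$, then

$$
\lambda^{r-1/2}|Y_k|+|\omega^pD^rY|_2\le C\|\omega^pY\|\le C|\omega^p\chi|_2. \tag{17}
$$

*Step 2: the variables $\Gamma_j$.* Let $G_i$ be $b^{-1/2}$ times the largest absolute partial sum of $\theta(z_l)\xi_l$ in block $i$. Let $G_i'$ be $\lambda^{1/2-r}$ times the largest absolute partial sum of $h_l\varepsilon_l$ in that block. We stop the latter sum before $\sum h_l^2$ exceeds $C_0\lambda^{2r-1}$, which changes nothing on $E$. Outside their ranges, both variables are zero. Set

$$
\Gamma_j=1+\sum_ie^{-\gamma|i-j|}(G_i+G_i').
$$

By the exponential maximal inequality, $e^{cG_i^2}$ has conditional expectation at most 2 given the preceding terms of its sequence. The same holds for $G_i'$. This gives the moment bound. Chernoff's inequality and a union bound give (12) for $G_i^2+G_i'^2$, and Cauchy–Schwarz transfers it to $\Gamma_j^2$.

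*Step 3: a bound on $D^rX$.* Let $\tilde x=x-(1-A)^rx$. We have $1-A=-\lambda^{-1}\tilde AD$ with $\tilde A=\sum_{i<b}(b-1-i)b^{-2}S^i$. Therefore

$$
x-\tilde x=(-\lambda)^{-r}\tilde A^rD^rx,\qquad D^r\tilde x=\big(1-(1-A)^r\big)D^rx .
$$

The coefficient sequences of $\tilde A^r$ and $1-(1-A)^r$ are supported in $[0,rb)$ and have total variation at most $C/b$. With $\bar G_i=G_i+\dots+G_{i+r}$, summation by parts gives, on block $i$,

$$
|x_l-\tilde x_l|\le C\lambda^{1/2-r}\bar G_i,\qquad |(D^r\tilde x)_l|\le C\lambda^{1/2}\bar G_i. \tag{18}
$$

Now

$$
a_\kappa(X-\tilde x,\psi)=\sum_{l<k}h_l\varepsilon_l\psi_l+\sum_{l<k}h_l^2(x_l-\tilde x_l)\psi_l-\langle\kappa D^r\tilde x,D^r\psi\rangle-\sum_{i<r}(D^i\tilde x)_0(D^i\psi)_0 .
$$

Replace $\psi$ by $\omega\psi$, with $\|\psi\|\le1$. On block $i$, both the maximum and the total variation of $\omega\psi$ are at most $Ce^{-\gamma(j-i)}\lambda^{1/2-r}$. This follows from (15) and $|D\psi|_2\le\lambda^{1-r}$.

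By summation by parts, block $i$ contributes at most $Ce^{-\gamma(j-i)}G_i'$ to the first term. By (18), it contributes at most $Ce^{-\gamma(j-i)}\bar G_i$ to the second and third. On $F$ the last term is at most $C\lambda^{1/20-1/2}$. Combining (16) and (18) gives, uniformly in $z^*$,

$$
|\omega D^rX|_2\le C\Gamma_j. \tag{19}
$$

*Step 4: linearization.* Let $\hat\kappa$ and $\hat X$ correspond to $\hat z$. The derivative $\dot X[\zeta]$ of $X$ at $\hat\kappa$ in direction $\zeta$ solves

$$
a_{\hat\kappa}(\dot X[\zeta],\psi)=-\langle\zeta D^r\hat X,D^r\psi\rangle .
$$

Since $s_k=\dot X[\varphi'(\hat z)]_k$, the bounds (17) and (19) finish the proof of (13).

Take $\zeta_l=\varphi'(\hat z_l)(z_k^*-\hat z_l)$. The left side of (14) is $|Y_k|$, where $Y=X-\hat X-\dot X[\zeta]$. Subtracting the defining equations gives

$$
a_{\hat\kappa}(X-\hat X,\psi)=-\langle(\kappa-\hat\kappa)D^rX,D^r\psi\rangle,
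$$

$$
a_{\hat\kappa}(Y,\psi)=-\big\langle(\kappa-\hat\kappa)D^r(X-\hat X)+(\kappa-\hat\kappa-\zeta)D^r\hat X,\ D^r\psi\big\rangle .
$$

Apply (17) with $p=2$ to the first equation and with $p=3$ to the second. By (19),

$$
\lambda^{r-1/2}|Y_k|\le C\Gamma_j\Big[\max_l\omega_l^2|\kappa_l-\hat\kappa_l|^2+\max_l\omega_l^2|\kappa_l-\hat\kappa_l-\zeta_l|\Big].
$$

Taylor's formula gives $|\kappa_l-\hat\kappa_l|\le C|z_l^*-\hat z_l|$ and $|\kappa_l-\hat\kappa_l-\zeta_l|\le C(|z_l^*-\hat z_l|^2+|z_l^*-z_k^*|)$. This proves (14). ∎

To iterate, we need (7) for $h'$. The lower bound is the delicate part, because at depth $i$ the coefficient contains a product of $i-1$ random sensitivities. We obtain it indirectly. The pilot can detect a shift of $z$ on a short window, and this would be impossible if $h'$ were small there.

**Lemma 4.** *There is a constant $K'$ such that $\mathbb P_z\big(E\setminus E(h';\lambda,K')\big)=o(1)$ for all $K$-regular $z$.*

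*Proof.* By (12) and (13), on $E$ and outside an event of probability $o(1)$, we have $\max|h_k'|\le1$ and

$$
\sum_{k\in I}h_k'^2\le C(\lambda|I|/N+\log N)
$$

for all intervals $I$. This gives the upper bounds.

Let $d=\lceil\lambda^{1/20}\rceil$. Consider a window $I=[l_0,l_0+dB)\subset[0,N)$, where $l_0$ is a positive multiple of $dB$. For a fixed $\eta\in(0,1]$, put $z_l^*=z_l+\eta\mathbf 1\{l\ge l_0\}$. Below, the constants do not depend on $\eta$, although the $o(1)$ terms may.

Let $\bar V$ and $\bar v(z)$ be the averages of $V_j^2$ and $v_j(z)$ over the $d$ statistics of the window. As $\theta^2$ is strictly monotone with non-zero derivative, $|\bar v(z^*)-\bar v(z)|\ge2c_0\eta$. Define

$$
\mathcal A=E_{l_0+dB}\cap\{|\bar V-\bar v(z)|\le c_0\eta\}.
$$

By (10) and Bernstein's inequality, both $\mathbb P_z(E\setminus\mathcal A)$ and $\mathbb P_{z^*}(\mathcal A)$ are at most $3e^{-c_1\eta^2d}$.

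Apply Lemma 1 on $I$ to the laws of $y$ under $z$ and $z^*$. These agree before $l_0$, so $\Lambda$ is their full likelihood ratio up to the end of $I$. The event $\mathcal A$ is determined by that time. By Cauchy–Schwarz,

$$
\mathbb P_z(\mathcal A\cap\{\mathcal H\le s\})\le\big(e^s\,\mathbb P_{z^*}(\mathcal A)\big)^{1/2}.
$$

Take $s=c_1\eta^2d/2$ and sum over the windows. On $E$, outside an event of probability $o(1)$, every window satisfies

$$
\mathcal H\ge c_1\eta^2d/2. \tag{20}
$$

We now bound $\mathcal H$ from above, on the part of $E\cap F$ where (12) and the uniform pilot bound in (11) hold. Apply (14) to both $z$ and $z^*$. For $k\in I$ with $k\ge l_0+b\log^2N$, both brackets are at most $\eta^2+o(1)$. Indeed, indices before $l_0$ have weight $o(1)$, the pilot error within $I$ is $o(1)$, and by (8) the oscillation of $z$ on each block is $o(1)$. For the other $k\in I$ the brackets are bounded. These indices occupy $\mathcal O(\log^2N)=o(d)$ blocks.

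By (13), the variances lie in $[1,3/2]$ and contribute at most $Cd/\lambda$ to $\mathcal H$. Summing with (12), we obtain

$$
\mathcal H\le4\eta^2\sum_{k\in I}h_k'^2+(C\eta^4+o(1))\,d .
$$

For a small fixed $\eta$, comparison with (20) gives $\sum_Ih_k'^2\ge cd$. An arbitrary interval of length $m$ contains at least $m/(dB)-3$ windows. Since $d=o(\lambda^{1/10})$, the lower bound in (7) follows with strength $\lambda$. ∎

Let $\mathbb Q_z$ be the law of $y$ under which the output (5) follows the linear model

$$
y_k'=h_k'z_k+\varepsilon_k',\qquad \varepsilon_k'\overset{\text{iid}}\sim\mathcal N(0,1).
$$

**Theorem 1.** *For every $\delta>0$ there are $K',T,N_0$, depending only on $r,\theta,K,\gamma_0,\delta$, with the following property. For $N\ge N_0$, every predictable $h$ and every $K$-regular $z$, the laws of $y$ satisfy*

$$
\mathbf 1_{E(h;n,K)}\,\mathbb P_z\le T\,\mathbf 1_{E(h';n',K')}\,\mathbb Q_z+\delta. \tag{21}
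$$

*Proof.* By Lemma 4, it suffices to show that $\mathbb P_z(E\cap\{\mathrm d\mathbb P_z/\mathrm d\mathbb Q_z>T\})$ is uniformly small for large $T$ and $N$. We treat the factors with $k\ge b$ and $k<b$ separately.

For $k\ge b$, the conditional law of $y_k$ under $\mathbb Q_z$ is $\mathcal N(h_k(\mu_k+s_kz_k),1)$. On $E\cap F$, the variances under $\mathbb P_z$ lie in $[1,3/2]$, and

$$
\sum_{k\ge b}h_k^4P_k(z)^2\le Cn\lambda^{2-4r}\le C .
$$

Let $o_i=\operatorname{osc}(z;[ib,(i+1)b])$. Then $\sum_io_i^2\le C$ by (8) and Cauchy–Schwarz. By (14), the quantity $\mathcal H$ of Lemma 1 satisfies

$$
\mathcal H\le C+C\sum_j\Gamma_j^2\sum_{i\le j}e^{-\gamma(j-i)}(e_i^4+o_i^2).
$$

Cauchy–Schwarz and (11) give $\mathbb E_z[\mathcal H;E\cap F]\le C$. Hence the product $\Lambda$ of these factors obeys

$$
\mathbb P_z(E\cap\{\Lambda>T\})\le e^s/T+C/s+o(1)\quad\text{for every }s>0 .
$$

On the first block, $\mathbb Q_z$ is the exact law of $y$ for the parent $z\equiv0$. Construct the corresponding layer $x^0$ from the same initial values and innovations as $x$. Doob's inequality for $D^{r-1}(x-x^0)$, followed by $r-1$ summations, gives

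$$
\mathbb E\max_{k<b}|x_k-x_k^0|^2\le C\lambda^{1-2r}.
$$

Conditionally on $(x,x^0)$, Lemma 1 applies with $\mathcal H=2\sum_{k<b}h_k^2(x_k-x_k^0)^2$, and $\mathbb E_z[\mathcal H;E_b]\le C$. After marginalization, for each $\delta'>0$ there is $T'$ with $\mathbf 1_{E_b}\mathbb P_z\le T'\mathbb Q_z+\delta'$ on the first block. By (9), the remaining factor is also bounded in probability on $E$. ∎

**Remark 2.** These estimates have no slack for a Matérn-$1/2$ parent. The squared pilot error and the movement of the parent over one block are both of order $\lambda^{-1/2}$. After the initial transient, each of the $\lambda$ blocks contributes order $1/\lambda$ to the bound on $\mathcal H$.

### 4.3 Theoretical Results for the Hierarchy

**Lemma 5.** *Under Assumption 1, for every $\delta>0$ there are $T,K$ independent of $N$ such that $\Pi\le T\Pi^\circ+\delta$, and each $x^{i+1}$ is $K$-regular at stage $i$ with $\Pi^\circ$-probability at least $1-\delta$.*

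*Proof.* Given bounded parents, the state of a node follows a linear recursion with bounded coefficients. By the inequalities of Doob and Gronwall and induction from the leaves, the maxima of all states are bounded in probability under either prior.

The ratio $\mathrm d\Pi/\mathrm d\Pi^\circ$ has one factor for each modified layer or node, conditionally on its ancestors and the unmodified subtrees. Each factor contains a ratio of initial Gaussian densities, whose law does not depend on $N$. The rest compares Gaussian transitions with equal variances. Their standardized means differ by $\mathcal O_P(N^{-1/2})$, uniformly in $k$. Lemma 1 shows that each factor is bounded in probability under $\Pi$.

For a layer of order one, Doob's inequality bounds the conditional fourth moment of its oscillation over $m$ steps by $C\max_k\theta(z_k)^4(m/N)^2$. For higher orders the oscillation is at most $(m/N)\max|Dx|$. Summation and Markov's inequality give (8). In case (c), apply this to $w$ and use that $\Psi$ is Lipschitz. ∎

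**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and let $(U,y)$ follow (2)–(3). For every $\delta>0$ there are constants $K_1,\dots,K_{L-1},T,M$, independent of $N$, such that Algorithm 2 satisfies, for all large $N$,*

$$
\mathbb P\Big(\frac{\pi(U\mid y)}{q(U\mid y)}>T\Big)\le\delta,
$$

$$
\mathbb E\,\big\|\operatorname{Law}(\widehat U\mid y)-\pi(\cdot\mid y)\big\|_{\rm TV}\le\delta,\qquad \mathbb E\,\Big|\frac{\hat p}{p(y)}-1\Big|\le\delta .
$$

*Its running time is $\mathcal O(N)$.*

*Proof.* Let $\mathbb Q^i(\mathrm dy\mid x^i)$ be the law of $y$ under which $y^i_k=h^i_kx^i_k+\varepsilon_k$. It is well defined because $y\mapsto y^i$ is a bijection. Define

$$
\mathbb J_i=\Pi^\circ(\mathrm dx^i,\dots,\mathrm dx^L)\;\mathbb Q^i(\mathrm dy\mid x^i)\prod_{j<i}\pi_j(\mathrm dx^j\mid x^{j+1},y),
$$

followed by completion. By Bayes' rule,

$$
\Pi^\circ(\mathrm dx^i\mid x^{i+1})\,\mathbb Q^i(\mathrm dy\mid x^i)=\mathbb P_{x^{i+1}}(\mathrm dy)\,\pi_i(\mathrm dx^i\mid x^{i+1},y).
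$$

Thus $\mathbb J_{i+1}$ is obtained from $\mathbb J_i$ by replacing $\mathbb P_z$ with $\mathbb Q_z$ at $z=x^{i+1}$. Every $n_i$ is at least a fixed power of $N$, so Theorem 1 applies at each stage.

Fix $\delta_0>0$. Lemma 5 gives $\mathbb P\le T_0\mathbb J_1+\delta_0$. Put $K_0'=m_0^3$, and for $i=1,\dots,L-1$ proceed as follows. Set $\delta_i=\delta_0/(T_0\cdots T_{i-1})$. Choose $K_i\ge K_{i-1}'$ so that $x^{i+1}$ is $K_i$-regular with probability at least $1-\delta_i$. Let $K_i'$ and $T_i$ be the constants of Theorem 1 for $K_i$ and $\delta_i$. Integrating (21) over the higher layers gives

$$
\mathbf 1_{E(h^i;n_i,K'_{i-1})}\,\mathbb J_i\le T_i\,\mathbf 1_{E(h^{i+1};n_{i+1},K_i')}\,\mathbb J_{i+1}+2\delta_i .
$$

No choice affects an earlier stage, and the event for $i=1$ is certain.

In cases (a) and (b), $\mathbb J_L=\bar q(y)\,\mathrm dy\;q(\mathrm dU\mid y)$ for a probability density $\bar q$. In case (c), Appendix B supplies one more comparison, which ends in this form with $\int\bar q\le1$. Chaining the inequalities gives a constant $T_*$ with

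$$
p(y)\,\mathrm dy\;\pi(\mathrm dU\mid y)\le T_*\,\bar q(y)\,\mathrm dy\;q(\mathrm dU\mid y)+2L\delta_0. \tag{22}
$$

Write $\varrho=\pi/q$ as the product of $p\pi/(\bar qq)$ and $\bar q/p$. Apply (9) to the first factor and Markov's inequality to the second. With $T=T_*/\delta_0^2$, this gives

$$
\mathbb P(\varrho>T)\le(4L+1)\delta_0. \tag{23}
$$

The rest is a standard importance sampling argument (cf. Chatterjee and Diaconis, 2018). Fix $y$ and put $\alpha=\pi(\varrho>T\mid y)$. The weights are $p(y)\varrho_1,\dots,p(y)\varrho_M$, and $\mathbb E_q\varrho\le1$. By Jensen's inequality, the density of $\widehat U$ at a point $u$ with $\varrho(u)\le T$ is

$$
\pi(u\mid y)\,\mathbb E_q\frac{M}{\varrho(u)+\varrho_2+\dots+\varrho_M}\ge\pi(u\mid y)\,\frac M{T+M}.
$$

The total variation error is therefore at most $\alpha+T/M$.

The variable $\varrho\mathbf 1\{\varrho\le T\}$ has $q$-mean $1-\alpha$ and variance at most $T$, while $\varrho\mathbf 1\{\varrho>T\}$ has $q$-mean at most $\alpha$. Hence $\mathbb E_q|\hat p/p(y)-1|\le2\alpha+\sqrt{T/M}$. Average over $y$ using (23), take $\delta_0$ small, and then take $M$ large. ∎

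The order $N$ is optimal for sampling, since the output contains at least $N$ numbers. The guarantee also survives the removal of the time discretization.

**Corollary 1.** *Let $U(t)$ be the node values of the SDEs (1), measured as in (3), and suppose that Assumptions 1 and 2 hold. For every $\delta>0$ there is an algorithm of cost $\mathcal O(N)$ whose output $\widehat U$ can be coupled with $U$, conditionally on $y$, so that for large $N$*

$$
\mathbb P\Big(\max_k|\widehat U(t_k)-U(t_k)|>\delta N^{-1/2}\Big)\le\delta .
$$

Given $y$, the path $U$ here is an exact draw from the continuous-time posterior.

*Proof.* Let $\bar U$ be the Euler scheme with step $1/(mN)$, driven by the same initial states and Wiener processes as $U$. For globally Lipschitz coefficients, its maximal error on the grid has mean square $\mathcal O(1/(mN))$ (Kloeden and Platen, 1992, Ch. 10). Our coefficients are locally Lipschitz, and the solution does not explode because each node is linear given its parents. By localization, the maximal error is $\mathcal O_P((mN)^{-1/2})$.

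Given both paths, the laws of measurements generated from $f$ and from $\bar f$ differ in total variation by at most

$$
\Big(\sum_kh_k^2\big(f(t_k)-\bar f(t_k)\big)^2\Big)^{1/2}=\mathcal O_P(m^{-1/2}).
$$

Choose $m$ so that the path error exceeds $\delta N^{-1/2}$ with probability at most $\delta/4$, and so that the law of $(\bar U,y)$ is within $\delta/4$ of the discretized model. The refined grid satisfies Assumption 2, so we can run Algorithm 2 on it with accuracy $\delta/4$. The laws of $(\widehat U,y)$ and $(\bar U,y)$ are then within $3\delta/4$ and have the same $y$-marginal. A maximal coupling given $y$ completes the proof. ∎

**Example 1.** In the DGP-2 and DGP-3 models of Zhao et al. (2021), $g=\exp$, the signal has order two and the hidden nodes have order one. These have architectures (b) and (c), respectively. The successive strengths are of order $N$, $N^{1/4}$ and $N^{1/8}$. Theorem 2 applies with both length scales and magnitudes random.

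**Remark 3.** There is no conflict with the vanishing covariance theorem of Zhao et al. (2021). Their filters update the magnitude through its covariance with the signal, propagated by moment matching. The cascade uses the data-dependent coefficient $h_ks_k$, and Lemma 4 shows that its square keeps accumulating.

## 5 Conclusion

We have shown that a densely observed layer of a deep Matérn process can be replaced by linear Gaussian measurements of the process that controls its dispersion. The replacement changes the likelihood by a factor that is bounded in probability, and it preserves the conditions needed to repeat it. A bounded number of Kalman passes then recovers the joint posterior and the marginal likelihood to any fixed accuracy.

The result has limits. It concerns data generated by the model on a fixed interval. The constants depend on the model, the depth and the accuracy, and those produced by the proof may be very large. We have not tested the method numerically. Trees with siblings of equal order that are not both leaves are covered only in case (c). Explicit dependence on the accuracy, arbitrary trees and misspecified signals remain open.

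## Appendix A: Derivation of Equation (15)

Let $I\subset\{0,\dots,k\}$ consist of $b+1$ consecutive indices, divided into $2r$ nearly equal parts. A subscript $I$ restricts a norm to differences computed within $I$. Take weights $\alpha_l\ge0$ whose sum over each part is at least $c\lambda^{2r-1}$, and put

$$
\mathcal E_I^2=|D^r\psi|_{2,I}^2+\sum_{l\in I}\alpha_l\psi_l^2 .
$$

We claim that

$$
\max_I|D^i\psi|\le C\lambda^{i+1/2-r}\mathcal E_I,\qquad i<r. \tag{24}
$$

Let $Q$ be the polynomial in $t$ of degree below $r$ that agrees with $\psi$ at the first $r$ points of $I$. Cauchy–Schwarz gives $|D^{r-1}(\psi-Q)|\le\lambda^{-1/2}|D^r\psi|_{2,I}$, and each further summation gains a factor $\lambda^{-1}$. So the bound (24) holds for $\psi-Q$.

Each part contains a point where $|\psi_l|\le C\lambda^{1/2-r}\mathcal E_I$, and $Q$ obeys the same bound there. Taking every second part gives $r$ such points, separated in time by at least $c/\lambda$. Lagrange interpolation bounds $Q^{(i)}$ on $I$ by $C\lambda^{i+1/2-r}\mathcal E_I$. As $D^iQ$ is an average of $Q^{(i)}$, (24) follows.

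The choice $\alpha_l=\lambda^{2r}/N$ gives the second part of (15). On $E$, it also gives $\sum_Ih_l^2\psi_l^2\le C\|\psi\|_I^2$, and it bounds the initial terms of $a_\kappa$ by $C\lambda^{-1}\|\psi\|^2$.

The choice $\alpha_l=h_l^2\mathbf 1\{l<k\}$ is admissible on $E$ by (7), because $n/\lambda\ge n^{1/2}$. It gives $\|\psi\|_I^2\le C\mathcal E_I^2$.

Finally, cover $\{0,\dots,k\}$ by such intervals with bounded overlap, so that any $r+1$ consecutive indices lie in one of them. Summing the local bounds proves the first part of (15).

## Appendix B: The Last Layer of Architecture (c)

Here $n_3\le N^{1/4}$, which leaves room for a grid computation. Divide the time indices into cells of $\lceil N^{0.7}\rceil$ steps. Round $w_0$ and the increment of $w$ over each cell to the lattice $N^{-0.3}\mathbb Z^2$. Let $\bar w_k$ be the sum of the rounded quantities up to the start of the cell containing $k$. Let $\mathcal B$ be the event that $\bar w$ stays in $[-\log N,\log N]^2$. In Algorithm 2 we draw $w$ from the law proportional to

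$$
\mathbf 1_{\mathcal B}\,\Pi^\circ(\mathrm dw)\prod_k\mathcal N\big(y^3_k\mid h^3_k\Psi(\bar w_k),1\big), \tag{25}
$$

and set $x^3=\Psi(w)$.

*Cost.* The values of $\bar w$ form a random walk with $\mathcal O(N^{0.3})$ steps on $\mathcal O(N^{0.6}\log^2N)$ states. Up to a common factor, the likelihood of a cell depends only on $\sum h_k^3y_k^3$ and $\sum(h^3_k)^2$. A forward pass with fast Fourier convolutions, followed by backward sampling, draws $\bar w$ and computes the normalizing constant of (25) in $\mathcal O(N+N^{0.9}\log^3N)$ operations. Given $\bar w$, we draw the unrounded quantities from truncated Gaussians and fill in $w$ by Gaussian conditioning within each cell. Both sampling and density evaluation cost $\mathcal O(N)$.

*Accuracy.* The rounding errors are independent, symmetric and bounded by $N^{-0.3}$. Doob's inequality for their sums and a Gaussian bound within the cells give

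$$
\max_k|w_k-\bar w_k|=\mathcal O_P\big(N^{-0.15}\sqrt{\log N}\big).
$$

Also $\Pi^\circ(\mathcal B)\to1$. On $E(h^3;n_3,K_2')$ we have $\sum_k(h_k^3)^2\le CN^{1/4}$. Since $\Psi$ is Lipschitz, replacing $\Psi(w)$ by $\Psi(\bar w)$ in $\mathbb Q^3$ gives $\mathcal H=\mathcal O_P(N^{-0.05}\log N)$ in Lemma 1.

Let $\mathbb J_3'$ be $\mathbb J_3$ with this replacement and with the factor $\mathbf 1_{\mathcal B}$. For every $\delta'>0$ there is then $T'$ such that, for large $N$,

$$
\mathbf 1_{E(h^3;n_3,K_2')}\,\mathbb J_3\le T'\mathbb J_3'+\delta' .
$$

The measure $\mathbb J_3'$ has mass at most one, and its conditional law given $y$ is $q$. Taking $\delta'=\delta_0/(T_0T_1T_2)$ gives (22).
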